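# On the Complexity of Tie-Breaking in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a security game with scheduling constraints, the defender cannot always steer an indifferent attacker, so his tie-breaking rule affects her optimal utility. Guo et al. showed that planning for the worst tie-breaking is computationally no harder than planning for the best. We ask what happens between these extremes, measuring additive loss as a fraction of the defender's payoff range. First, if ties are broken uniformly at random, then no constant loss below 1 is achievable in polynomial time unless P = NP, even with one resource and schedules of size three. Second, we classify all monotone rules that depend only on the defender's ranking of the tied targets. Let $F(g,b)$ be the probability of choosing one of the best $g$ among $g+b$ tied targets. Assuming FPT ≠ W[1], in games with explicitly listed pure strategies, a rational loss $\varepsilon$ is achievable in polynomial time if and only if $\sup_b[F(\infty,b)-F(j,b)]\le\varepsilon$ for some $j$. The limiting threshold is the difference between the two iterated limits of $F$, and it is also the threshold for bimatrix games. Third, when subsets of schedules are schedules, every such rule can be handled exactly with polynomially many computations of a strong Stackelberg equilibrium.

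## Introduction

Stackelberg security games model a defender who commits to a randomized patrol and an attacker who observes it and picks a best target. Optimal patrols usually leave the attacker indifferent among several targets. The *strong Stackelberg equilibrium* (SSE) resolves these ties in the defender's favor. It can be computed by linear programming when her pure strategies are listed (Conitzer and Sandholm 2006).

Guo et al. (2019) showed that this convention has real consequences under scheduling constraints. A target can be a best response to some patrol without being the unique best response to any, and then the defender cannot induce the attacker to choose it. Their *inducible Stackelberg equilibrium* (ISE) gives the best utility that she can approach when ties are broken against her. They also reduced its computation to that of an SSE. Thus the two extreme rules can give very different utilities, but the pessimistic rule adds no computational difficulty.

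An indifferent attacker, however, need be neither helpful nor spiteful. He may simply choose at random. This raises the question of this paper: *for which tie-breaking rules does an optimal commitment remain as easy to compute as an SSE?*

We answer it for *rank rules*, the monotone rules that depend only on how the defender ranks the tied targets. Our contributions are as follows.

1. We attach to each rank rule an explicit sequence $\theta_1\ge\theta_2\ge\cdots$. With $n$ targets, loss $\theta_j$ is achievable with $n^{O(j)}$ linear programs. These reduce to SSE computations on games with some schedules deleted.
2. We show that this is the best possible, already with one resource. A rational loss below every $\theta_j$ is not achievable in polynomial time unless FPT = W[1]. Under Gap-ETH, a loss below $\theta_j$ requires a running-time exponent linear in $j$.
3. For rank rules that depend only on proportions, we obtain a dichotomy under P ≠ NP. Exactly the mixtures of the strong and weak rules are solvable in polynomial time. For uniform tie-breaking, the best polynomial-time loss with one resource is $1-n^{-1/2\pm o(1)}$.
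4. We show that the difficulty comes from the schedules. If subsets of schedules are schedules, every rank rule reduces exactly to computing an SSE.

### Other Related Works

Von Stengel and Zamir (2010) characterized the lowest and highest leader payoffs in bimatrix games by linear programs, and showed that they coincide in generic games. Their work and that of Guo et al. (2019) are the closest to ours. The algorithms in both concern the two extreme rules.

Intermediate rules have been proposed before. Lou, Smith, and Vorobeychik (2015) use uniform tie-breaking in games with several defenders. In bilevel optimization, Aboussoror and Loridan (1995) mix the strong and weak responses, and Mallozzi and Morgan (1996) place a probability measure on the follower's optimal set. We know of no earlier complexity classification of such rules for security games or bimatrix games.

Pessimistic commitment is known to be hard with several followers (Coniglio, Gatti, and Marchesi 2020) and with a follower who may act suboptimally (Gan et al. 2023). Our games have one exactly rational attacker with known payoffs. Our lower bounds start from hardness theorems of Zuckerman (2007), Lin (2018), and Chalermsook et al. (2017).

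## Preliminaries

### Security Games with Arbitrary Schedules

There is a set $T$ of $n\ge2$ targets. Each defender resource has a list of *schedules*, which are subsets of $T$. A *joint schedule* gives each resource at most one of its schedules and covers their union. A mixed strategy $\mathbf x$ is a distribution over joint schedules. It covers target $t$ with probability $c_t$, and $\mathcal C$ denotes the polytope of all coverage vectors $\mathbf c$.

If $t$ is attacked, the defender ($i=d$) and the attacker ($i=a$) receive
$$U_i(\mathbf x,t)=c_tU_i^c(t)+(1-c_t)U_i^u(t).$$
Payoffs are rational, with $U_d^c(t)>U_d^u(t)$ and $U_a^c(t)<U_a^u(t)$. We write $\mathbf d(\mathbf x)=(U_d(\mathbf x,t))_{t\in T}$, and we use $\mathbf c$ in place of $\mathbf x$ when convenient. The smallest interval containing the defender's payoffs is $[d_{\min},d_{\min}+\Delta]$.

A game is *explicit* if its joint schedules are listed in the input. In particular, games with one resource are explicit. A game satisfies *SSAS* if every subset of a schedule of a resource is also a schedule of that resource (Korzhyk et al. 2011).

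### Stackelberg Equilibria and Inducibility

Let $u(\mathbf x)=\max_tU_a(\mathbf x,t)$. The *attack set* $\Gamma(\mathbf x)$ consists of the targets attaining this maximum. A target $t$ is *inducible* if $\Gamma(\mathbf x)=\{t\}$ for some $\mathbf x$. The SSE and ISE values are, respectively,
$$\max_{\mathbf x}\max_{t\in\Gamma(\mathbf x)}U_d(\mathbf x,t)\qquad\text{and}\qquad\sup_{\mathbf x}\min_{t\in\Gamma(\mathbf x)}U_d(\mathbf x,t).$$
The optimal value under any other tie-breaking rule lies between these two.

## Motivating Example

Take five targets, one resource, and the four schedules
$$\{e_1,v_0\},\quad\{e_1,v_1\},\quad\{e_2,v_0\},\quad\{e_2,v_2\}.$$
The utilities at coverage $c$ are as follows.

| | $e_1,e_2$ | $v_0$ | $v_1,v_2$ |
|---|---|---|---|
| Attacker | $1-2c$ | $-c$ | $-c$ |
| Defender | $2c$ | $10+c$ | $9+c$ |

Since $c_{e_1}+c_{e_2}\le1$, the attacker can always obtain at least 0 from $e_1$ or $e_2$. Hence $v_i$ is a best response exactly when it is uncovered and $c_{e_1}=c_{e_2}=1/2$. No $v_i$ is inducible, and the ISE value is 1. The SSE leaves $v_0$ uncovered and has value 10.

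Now let the attacker choose uniformly from his attack set. The SSE strategy earns $(10+1+1)/3=4$. The defender does better by leaving $v_1$ and $v_2$ uncovered, which earns the optimum $(9+9+1+1)/4=5$.

The defender now cares how many non-inducible targets can be tied *simultaneously*. Here the possible sets are the independent sets of the path $v_1v_0v_2$, whose edges are $e_1$ and $e_2$. The rest of the paper shows that the sensitivity of a rule to this number determines its complexity.

## Rank Rules and Their Thresholds

**Definition 1 (Rank Rule).** A *rank rule* is a function $F(g,b)\in[0,1]$ of integers $g,b\ge1$ that is nondecreasing in $g$ and nonincreasing in $b$. We extend it by $F(0,b)=0$ and $F(g,0)=1$. When $m$ targets are tied, they are sorted from best to worst for the defender, and the $i$-th is attacked with probability
$$F(i,m-i)-F(i-1,m-i+1).$$
Throughout, $F$ is fixed, rational-valued, and computable in time polynomial in $g+b$.

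Thus $F(g,b)$ is the probability that the attack falls on one of the best $g$ tied targets when there are $b$ others. Monotonicity says that enlarging either group does not make that group less likely to be hit.

For a utility vector $\mathbf d$ and a nonempty tied set $A$, let $\Phi(\mathbf d,A)$ be the defender's expected utility. This is an ordered weighted average (Yager 1988), so it is continuous, symmetric, and nondecreasing in $(d_t)_{t\in A}$. Integrating tail probabilities gives
$$\Phi(\mathbf d,A)=d_{\min}+\int_{d_{\min}}^{d_{\min}+\Delta}F\big(|\{t\in A:d_t>\xi\}|,\ |\{t\in A:d_t\le\xi\}|\big)\,d\xi.\tag{1}$$
Put $U_F(\mathbf x)=\Phi(\mathbf d(\mathbf x),\Gamma(\mathbf x))$ and $V_F=\sup_{\mathbf x}U_F(\mathbf x)$.

The supremum need not be attained. Following the utility guarantee of Guo et al., we therefore allow infinitesimal adjustments.

**Definition 2 (Plan and Loss).** A *plan* is a pair $(\mathbf x,\mathbf x')$ of strategies. Its *value* is $\lim_{\eta\downarrow0}U_F((1-\eta)\mathbf x+\eta\mathbf x')$. It has *loss* $\varepsilon\ge 0$ if its value is at least $V_F-\varepsilon\Delta$. A plan with loss 0 is *optimal*.

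For all small $\eta>0$, the attack set of $(1-\eta)\mathbf x+\eta\mathbf x'$ is
$$A=\arg\max_{t\in\Gamma(\mathbf x)}U_a(\mathbf x',t).$$
We call $A$ the attack set of the plan. The value of the plan is $\Phi(\mathbf d(\mathbf x),A)$. A single strategy $\mathbf x$ is the plan $(\mathbf x,\mathbf x)$, so our lower bounds also apply to algorithms that output strategies.

**Definition 3 (Thresholds).** Let $F(\infty,b)=\lim_gF(g,b)$ and $F(g,\infty)=\lim_bF(g,b)$. For $j\ge1$, define
$$\theta_j=\sup_{b\ge1}\,[F(\infty,b)-F(j,b)],\qquad\theta=\lim_{j\to\infty}\theta_j.$$

The number $\theta_j$ measures how much the defender can gain by tying more than $j$ good targets. It is nonincreasing in $j$. Our main result is the following.

**Theorem 4.** *Let $F$ be a rank rule and let $\varepsilon\ge0$ be rational.*

*(a) If $\theta_j\le\varepsilon$ for some $j$, then a plan with loss $\varepsilon$ can be computed in polynomial time for explicit security games.*

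*(b) Otherwise this is impossible unless FPT = W[1], even for games with one resource.*

The two parts are proved in the next two sections. The limiting threshold has a simple form.

**Proposition 5.** $\displaystyle\theta=\lim_{b\to\infty}\lim_{g\to\infty}F(g,b)-\lim_{g\to\infty}\lim_{b\to\infty}F(g,b).$

*Proof.* Call the two iterated limits $\overline F$ and $\underline F$. They exist by monotonicity, and $\overline F\ge\underline F$ because $F(\infty,b)\ge F(g,b)\ge F(g,\infty)$.

Letting $b\to\infty$ in Definition 3 gives $\theta_j\ge\overline F-F(j,\infty)$. Hence $\theta\ge\overline F-\underline F$.

Conversely, fix $b_0$. The finitely many terms of the supremum with $b<b_0$ tend to 0 as $j\to\infty$. The other terms are at most $F(\infty,b_0)-F(j,\infty)$. Hence $\theta\le F(\infty,b_0)-\underline F$, and we let $b_0\to\infty$. ∎

Assuming FPT ≠ W[1], explicit games are therefore exactly solvable in polynomial time if and only if some $\theta_j$ vanishes. Every fixed positive loss is achievable if and only if the two limits commute. Some examples follow.

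| Attacker's choice among the tied targets | $F(g,b)$ | $\theta_j$ |
|---|---|---|
| Best with probability $p$, otherwise worst | $p$ | $0$ |
| $k$-th worst (best if fewer than $k$) | $\mathbf 1[b<k]$ | $0$ |
| $k$-th best (worst if fewer than $k$) | $\mathbf 1[g\ge k]$ | $\mathbf 1[j<k]$ |
| Scan from the worst | $2^{-b}$ | $0$ |
| Scan from the best | $1-2^{-g}$ | $2^{-j}$ |
| Lower median | $\mathbf 1[g>b]$ | $1$ |
| Uniformly random | $g/(g+b)$ | $1$ |

A scan stops at each target with probability $1/2$, and at the last target with certainty. The first row contains the SSE ($p=1$) and the ISE ($p=0$).

## Computing a Plan

### A Reduction to Computing an SSE

For nonempty $W\subseteq T$, let $P_W=\{\mathbf x:W\subseteq\Gamma(\mathbf x)\}$. This is a polytope, and $u$ is linear on it. If $P_W\ne\emptyset$, define the *closure*
$$\operatorname{cl}(W)=\bigcap_{\mathbf x\in P_W}\Gamma(\mathbf x).$$
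It consists of the targets that are tied whenever all of $W$ is.

The *level-$j$ algorithm* does the following for each $W$ with $1\le|W|\le j$ and $P_W\neq\emptyset$.

1. Find $\mathbf x_W$ minimizing $u$ on $P_W$.
2. For each $s\in T$, maximize the slack $u(\mathbf x)-U_a(\mathbf x,s)$ on $P_W$. Let $\mathbf x'_W$ be the average of these $n$ maximizers.

It returns the best of the plans $(\mathbf x_W,\mathbf x'_W)$.

**Lemma 6.** *The level-$j$ algorithm has loss*
$$\theta_{j,n}:=\max_{g,b\ge1,\ g+b\le n}\,[F(g,b)-F(\min(g,j),b)]\ \le\ \theta_j.$$

*Proof.* Each slack is linear and nonnegative on $P_W$. It therefore vanishes at $\mathbf x'_W$ only if it vanishes throughout $P_W$, so $\Gamma(\mathbf x'_W)=\operatorname{cl}(W)$. Since also $\operatorname{cl}(W)\subseteq\Gamma(\mathbf x_W)$, the plan for $W$ has value $\Phi(\mathbf d(\mathbf x_W),\operatorname{cl}(W))$.

Take any strategy $\mathbf x$. Let $W$ consist of the $j$ best targets of $\Gamma(\mathbf x)$ for the defender, or all of them if there are fewer. Put $A=\operatorname{cl}(W)$, so that $W\subseteq A\subseteq\Gamma(\mathbf x)$.

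Fix a level $\xi$. Let $g$ and $b$ count the targets of $\Gamma(\mathbf x)$ with $d_t(\mathbf x)>\xi$ and $d_t(\mathbf x)\le\xi$, respectively. Let $g'$ and $b'$ be the same counts within $A$. Then $g'\ge\min(g,j)$ and $b'\le b$, and we claim that
$$F(g',b')\ge F(g,b)-\theta_{j,n}.\tag{2}$$
If $g=0$, the right side is at most 0. If $b=0$, the left side is 1. Otherwise (2) follows from monotonicity. By (1),
$$\Phi(\mathbf d(\mathbf x),A)\ge U_F(\mathbf x)-\theta_{j,n}\Delta.$$

Finally, each $t\in A$ is a best response to both $\mathbf x_W$ and $\mathbf x$, so
$$U_a(\mathbf x_W,t)=u(\mathbf x_W)\le u(\mathbf x)=U_a(\mathbf x,t).$$
Thus $\mathbf x_W$ covers $t$ at least as often as $\mathbf x$ does, and $d_t(\mathbf x_W)\ge d_t(\mathbf x)$. It follows that $\Phi(\mathbf d(\mathbf x_W),A)\ge\Phi(\mathbf d(\mathbf x),A)$. Taking the supremum over $\mathbf x$ completes the proof. ∎

In an explicit game, the algorithm solves $O(n^{j+1})$ linear programs of polynomial size. **This proves Theorem 4(a).**

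With many resources there can be exponentially many joint schedules. For $W\subseteq T$, call a set *$W$-trimmed* if it arises from the covered set of a joint schedule by removing zero or more targets outside $W$. Let $\mathcal C_W\supseteq\mathcal C$ be the convex hull of the indicator vectors of these sets.

**Lemma 7.** *Suppose that, for each $D\subseteq W$, an oracle computes an SSE for arbitrary payoffs after the schedules meeting $D$ are deleted. Then the following tasks take $2^{|W|}$ times polynomial time:*

*(i) solving a linear program over $\mathbf y\in\mathcal C_W$, with additional explicit variables and constraints;*

*(ii) writing a rational $\mathbf y\in\mathcal C_W$ as a convex combination of $W$-trimmed sets, each given with its joint schedule.*

The proof is in the appendix.

**Theorem 8.** *For each rank rule and each fixed $j$, computing a plan with loss $\theta_j$ reduces in polynomial time to computing SSEs of games obtained by changing payoffs and deleting schedules.*

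*Proof.* Fix $t_0\in W$. Solve the programs of Steps 1 and 2 over $\mathbf y\in\mathcal C_W$, with $U_a(\mathbf y,t_0)$ in place of $u$ and with the constraints
$$U_a(\mathbf y,t)\ge U_a(\mathbf y,s)\qquad(t\in W,\ s\in T).$$
Every strategy in $P_W$ gives a feasible point. Conversely, Lemma 7 converts a feasible $\mathbf y$ into a strategy with coverage $\mathbf c\ge\mathbf y$ and with equality on $W$. Extra coverage outside $W$ preserves the constraints and worsens none of the objectives. We therefore obtain optimal solutions over $P_W$, and Lemma 6 applies. ∎

### Subset-Closed Schedules

Under SSAS the thresholds play no role. The proof uses the coordinatewise least minimax coverage, whose relevance to the SSE is known (Korzhyk et al. 2011; Haghtalab et al. 2022).

**Theorem 9.** *Under SSAS, for every rank rule, computing an optimal plan reduces in polynomial time to computing SSEs of games with the same schedules.*

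*Proof.* Here $\mathcal C=\mathcal C_\emptyset$ is closed under decreasing coordinates toward 0. By Lemma 7, we can optimize over $\mathcal C$ and implement its rational points, removing surplus targets from the schedules used.

Let $v=\min_{\mathbf x}u(\mathbf x)$, and call the minimizers *minimax*. Define
$$c_t^*=\max\Big\{0,\ \frac{U_a^u(t)-v}{U_a^u(t)-U_a^c(t)}\Big\}.$$
Every minimax coverage dominates $\mathbf c^*$. Hence $\mathbf c^*\in\mathcal C$, and its attack set is $A_1=\{t:U_a^u(t)\ge v\}$.

Let $A_0$ be the intersection of the attack sets of all minimax strategies. Averaging slack maximizers as in Step 2 gives a minimax coverage $\mathbf c^0$ with $\Gamma(\mathbf c^0)=A_0$. We form two lists of candidates.

- For each $t$ with $U_a^u(t)>v$, take the plan $(\mathbf c^*,\mathbf c')$, where $\mathbf c'$ is $\mathbf c^*$ with coordinate $t$ set to 0. Its attack set is $\{t\}$, and its value is $d_t(\mathbf c^*)$.
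- For each $0\le i\le|A_1\setminus A_0|$, let $A$ be $A_0$ together with the $i$ best targets of $A_1\setminus A_0$ under $\mathbf d(\mathbf c^*)$. Take the coverage equal to $\mathbf c^*$ on $A$ and to $\mathbf c^0$ elsewhere. It lies in $\mathcal C$, has attack set $A$, and has value $\Phi(\mathbf d(\mathbf c^*),A)$.

Consider any $\mathbf x$. If $u(\mathbf x)>v$, let $t$ be the defender's favorite target in $\Gamma(\mathbf x)$. Then $U_a^u(t)>v$ and $c_t\le c_t^*$. So the first list contains a plan of value at least $d_t(\mathbf x)\ge U_F(\mathbf x)$.

If $u(\mathbf x)=v$, then $A_0\subseteq\Gamma(\mathbf x)\subseteq A_1$, and $\mathbf c$ agrees with $\mathbf c^*$ on $\Gamma(\mathbf x)$. Since $\Phi$ is symmetric and nondecreasing, the candidate in the second list with $|A|=|\Gamma(\mathbf x)|$ has value at least $U_F(\mathbf x)$. The best candidate is therefore optimal. ∎

### Dealing with Bimatrix Games

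Definitions 1 and 2 apply to any bimatrix game, with $T$ the follower's actions. The last step of Lemma 6 is specific to security games, but the limiting threshold is not.

**Theorem 10.** *For every rank rule and every fixed $\varepsilon>\theta$, loss $\varepsilon$ is achievable in polynomial time in bimatrix games. No fixed loss below $\theta$ is achievable in polynomial time unless FPT = W[1].*

*Proof.* The lower bound follows from Theorem 4(b), since a security game with one resource is a bimatrix game of polynomial size.

For the upper bound, use Proposition 5 to choose $j$ with
$$\theta_j\le\varepsilon\qquad\text{and}\qquad F(\infty,j)-F(j,\infty)\le\varepsilon.$$
Put $F^-(g,b)=F(j,g+b-j)$ if $g,b\ge j$, and $F^-(g,b)=F(g,b)$ otherwise. Define $\Phi^-$ by (1) with $F^-$ in place of $F$. Then $\Phi^-\le\Phi$.

For a tied set of size $m$, the number $F^-(i,m-i)$ is constant for $j\le i\le m-j$. Hence $\Phi^-$ is a weighted sum of only the $j$ largest and the $j$ smallest utilities.

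For each $W$ with $1\le|W|\le j$ and $P_W\ne\emptyset$, compute $\mathbf x'_W$ and $A=\operatorname{cl}(W)$ as before. Enumerate which actions of $A$ occupy the first $j$ and last $j$ ranks. Each of these at most $n^{2j}$ choices imposes weak linear inequalities on $\mathbf x$, under which $\Phi^-(\mathbf d(\mathbf x),A)$ is linear. We can therefore maximize this function over $P_W$. Pairing a maximizer with $\mathbf x'_W$ gives a plan whose value is at least the maximum.

For the guarantee, take any $\mathbf x$, and define $W,A,g,b,g',b'$ as in Lemma 6. If $g'<j$ or $b'<j$, then (2) gives $F^-(g',b')\ge F(g,b)-\theta_j$. Otherwise $b\ge b'\ge j$, so
$$F(g,b)\le F(\infty,j)\qquad\text{and}\qquad F^-(g',b')\ge F(j,\infty).$$
In both cases $F^-(g',b')\ge F(g,b)-\varepsilon$. Integration yields $\Phi^-(\mathbf d(\mathbf x),A)\ge U_F(\mathbf x)-\varepsilon\Delta$. ∎

## Matching Lower Bounds

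### A Game for Each Covering System

A *covering system* consists of disjoint nonempty finite sets $G$ of *baits* and $Q$ of *posts*, a family $\mathcal S$ of subsets of $G\cup Q$, and a rational $\tau\in(0,1)$. A set $I\subseteq G$ is *free* if some distribution over the members of $\mathcal S$ disjoint from $I$ covers every post with probability at least $\tau$. It is *strictly free* if all these probabilities can exceed $\tau$.

Given integers $b\ge1$ and $M\ge2$, add a set $Z$ of $b$ *anchors*. The game has targets $G\cup Q\cup Z$ and one resource. Its schedules are $S\cup\{z\}$ for $S\in\mathcal S$ and $z\in Z$. The utilities at coverage $c$ are as follows, so that $\Delta=M+1$.

| | Bait | Post | Anchor |
|---|---|---|---|
| Attacker | $-c$ | $\tau-c$ | $1/b-c$ |
| Defender | $M+c$ | $c$ | $c$ |

**Lemma 11.** *(a) If the attack set of a strategy or plan contains a bait, then it contains all anchors, and its baits form a free set.*

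*(b) Let $q>r\ge1$ satisfy $\gamma:=F(q,b)-F(r,b)-\varepsilon>0$, and let $M>2/\gamma$. If there is a strictly free set of size at least $q$, then every plan with loss $\varepsilon$ has more than $r$ baits in its attack set.*

*Proof.* (a) The attack set of a plan is that of some strategy $\mathbf x$, so we consider strategies. The anchor coverages sum to at most 1, which gives $u(\mathbf x)\ge0$. If a bait is tied, then $u(\mathbf x)=0$, and every tied bait is uncovered. Every anchor then has coverage at least $1/b$, and hence exactly $1/b$. So all anchors are tied, and the resource is never idle. Every post has coverage at least $\tau$. Forgetting the anchors gives the required distribution over $\mathcal S$.

(b) Combine a distribution witnessing strict freeness with a uniformly random anchor. The attack set consists of the $b$ anchors and at least $q$ baits. Baits rank above all other targets, so $V_F\ge MF(q,b)$.

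By (a), a plan with at most $r$ tied baits has a bait attacked with probability at most $F(r,b)$. Tied baits are worth $M$ to the defender, and other targets are worth at most 1. The value of such a plan is therefore at most $MF(r,b)+1$. On the other hand, $\varepsilon<1$ and $M\gamma>2$ give
$$V_F-\varepsilon\Delta\ge MF(r,b)+M\gamma-\varepsilon>MF(r,b)+1.\qquad∎$$

**Lemma 12.** *In each of the following covering systems, the free sets and the strictly free sets coincide. Write $\operatorname{adj}(v)$ for the set of neighbors of $v$.*

*(A) For a graph $H=(V,E)$ with $E\ne\emptyset$, take $G=V$, $Q=E$, $\mathcal S=\{\{e,v\}:v\in e\in E\}$, and $\tau=1/(2|E|)$. The free sets are the independent sets.*

*(B) For a graph $H=(V,E)$, take $G=V$, $Q=\{p_v:v\in V\}$, and $\tau=1/(2|V|)$. Let $\mathcal S$ consist of $\{p_v,v\}$ and $\{p_v\}\cup\operatorname{adj}(v)$ for all $v$. The free sets are the independent sets.*

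*(C) For a bipartite graph with sides $V_1,V_2$ and an integer $h\ge2$, take $G=V_2$, $Q=V_1$, and $\tau=1-2/(2h-1)$. Let $\mathcal S$ consist of*
$$S_a=(V_1\setminus\{a\})\cup(V_2\setminus\operatorname{adj}(a)),\qquad a\in V_1.$$
*The free sets are the subsets of $V_2$ with at least $h$ common neighbors in $V_1$.*

*Proof.* In (A) and (B), freeness of $I$ requires each post to lie in a member of $\mathcal S$ disjoint from $I$. In (A), this says that every edge has an endpoint outside $I$. In (B), it says that every $v\in I$ has no neighbor in $I$. Both conditions mean that $I$ is independent. When they hold, choose such a member for each post and mix uniformly. Every post is then covered with probability $2\tau$.

In (C), $S_a$ is disjoint from $I$ exactly when $I\subseteq\operatorname{adj}(a)$. If $S_a$ has probability $\pi_a$, then post $a$ has coverage $1-\pi_a$. Freeness forces $\pi_a\le2/(2h-1)<1/(h-1)$ for all $a$, so at least $h$ members are used. Conversely, mixing uniformly over $h$ common neighbors gives every post coverage at least $1-1/h>\tau$. ∎

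System (A) yields schedules of size three. When using it, we first add a vertex adjacent to all others, which preserves the independence number $\alpha(H)$. Every target then lies in a schedule.

The resulting game also has no *identical targets* in the sense of Guo et al., that is, no two targets that always give the attacker equal utility. Such targets would need equal rewards and would have to lie in the same schedules. Each schedule contains just one target of each kind, and baits alone have reward 0. A post and an anchor have equal rewards only if $b=2|E|\ge2$, and then the post also appears with a different anchor.

### Arbitrary Rank Rules

We use the following theorem of Lin (2018), in the form stated by Chen and Lin (2016, Theorem 2.4).

> Let $H$ have $N$ vertices, and suppose that $6\mid k+1$ and $\lceil N^{6/(k+6)}\rceil>(k+6)!$. Put $h=\binom k2$. In polynomial time one can construct a bipartite graph with sides $V_1,V_2$ and the following properties. If $H$ has a $k$-clique, some $h$ vertices of $V_1$ have at least $N^{6/(k+1)}$ common neighbors. Otherwise, every $h$ vertices of $V_1$ have at most $(k+1)!$ common neighbors.

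**Proof of Theorem 4(b).** Suppose that $\varepsilon<\theta_j$ for all $j$ and that a polynomial-time algorithm achieves loss $\varepsilon$. We solve the W[1]-complete $k$-clique problem. By adding at most five universal vertices and increasing $k$ accordingly, we may assume $6\mid k+1$.

Put $r=(k+1)!$. Since $\theta_r>\varepsilon$, exhaustive search finds $q,b$ with $F(q,b)-F(r,b)>\varepsilon$. Choose $M$ as in Lemma 11. The numbers $q,b,M$ are computable from $k$ alone.

If Lin's size condition fails or $N^{6/(k+1)}<q$, then $N$ is bounded by a computable function of $k$, and we use brute force. Otherwise, apply Lin's construction, form system (C), and run the algorithm on its game.

If $H$ has a $k$-clique, there is a strictly free set of size at least $q$. By Lemma 11(b), the returned plan ties more than $r$ baits. If $H$ has no $k$-clique, every free set has size at most $r$. By Lemma 11(a), the plan ties at most $r$ baits. Counting the tied baits decides the instance in time $f(k)N^{O(1)}$ for a computable $f$. ∎

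One cannot expect NP-hardness for all rules in Theorem 4(b). The rule $F(g,b)=\mathbf 1[2^g>b]$ has $\theta_j=1$ for all $j$. Yet $\theta_{j,n}=0$ for $j=\lceil\log_2n\rceil$, so Lemma 6 solves its explicit games exactly in quasi-polynomial time.

We next show that the enumeration at each level is necessary, up to a constant factor in the exponent. The *Gap Exponential Time Hypothesis* (Gap-ETH) asserts that, for some $\beta>0$, even randomized algorithms need exponential time to distinguish satisfiable sparse 3-CNF formulas from those that are not $(1-\beta)$-satisfiable. Chalermsook et al. (2017) prove the following, which we state for complement graphs.

> Under Gap-ETH there are $\delta_0,\rho>0$ such that, for all integers $q\ge r\ge\rho$, no algorithm distinguishes $\alpha(H)\ge q$ from $\alpha(H)<r$ on $N$-vertex graphs in time $O_{q,r}(N^{\delta_0r})$.

**Theorem 13.** *Under Gap-ETH there are absolute constants $\delta,\rho>0$ with the following property. For every rank rule, every $j\ge\rho$, and every $0\le\varepsilon<\theta_j$, no algorithm achieves loss $\varepsilon$ in time $O(\ell^{\delta j})$, where $\ell$ is the input length. This holds with one resource and schedules of size three.*

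*Proof.* Fix $q>j$ and $b$ with $F(q,b)-F(j,b)>\varepsilon$, and fix $M$ as in Lemma 11. The game of system (A) has length $\ell=O(N^3)$. By Lemmas 11 and 12, a plan with loss $\varepsilon$ distinguishes $\alpha(H)\ge q$ from $\alpha(H)<j+1$. Take $\delta=\delta_0/3$, and enlarge $\rho$ so that the time to build the game and count the baits is absorbed. ∎

For example, the $k$-th worst rule is solved at level 1 for every $k$. Under Gap-ETH, the $k$-th best rule requires an exponent linear in $k$.

### Scale-Free Rules

A rank rule is *scale-free* if $F(\lambda g,\lambda b)=F(g,b)$ for all positive integers $\lambda$. The strong, weak, median, and uniform rules are all scale-free.

We use the theorem of Zuckerman (2007): for each $\beta>0$, no polynomial-time algorithm approximates $\alpha(H)$ within a factor $N^{1-\beta}$ unless P = NP.

**Theorem 14.** *For a scale-free rule, the level-1 algorithm has loss $\theta$. Unless P = NP, no smaller constant loss is achievable in polynomial time, even with one resource, schedules of size three, and no identical targets. Moreover, $\theta=0$ exactly when the rule is a fixed mixture of the strong and weak rules.*

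*Proof.* Write $F(g,b)=\varphi(g/b)$, where $\varphi$ is nondecreasing on the positive rationals. Proposition 5 gives $\theta=\sup\varphi-\inf\varphi$. Thus $\theta_1\le\theta$, and Lemma 6 gives the first claim. Also, $\theta=0$ exactly when $F$ is a constant $p$ on $g,b\ge1$. This is the mixture in the first row of the table of rules.

Suppose that loss $\varepsilon<\theta$ is achievable. Fix an integer $\lambda\ge2$ with
$$\gamma=\varphi(\lambda)-\varphi(1/\lambda)-\varepsilon>0,$$
and fix $M>2/\gamma$. Given $H$, run the algorithm on the game of system (A) with $b=\lambda r$, for each integer $1\le r\le N/\lambda^2$. In every run, the tied baits form an independent set.

If $\alpha(H)\ge\lambda^2$, apply Lemma 11 with $r=\lfloor\alpha(H)/\lambda^2\rfloor$ and $q=\lambda^2r$. That run returns an independent set of size at least $r+1>\alpha(H)/\lambda^2$. If $\alpha(H)<\lambda^2$, a single vertex has this guarantee. We obtain a $\lambda^2$-approximation of $\alpha(H)$, so P = NP. ∎

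For the uniform rule, we can also determine the dependence on $n$ and the schedule size at which exact optimization becomes hard.

**Theorem 15.** *Suppose that ties are broken uniformly at random.*

*(a) The level-1 algorithm has loss $1-n^{-1/2}$.*

*(b) For each $0<\kappa<1/2$, loss $1-n^{-\kappa}$ is not achievable in polynomial time unless P = NP, even with one resource.*

*(c) Computing an optimal plan is NP-hard with one resource and schedules of size two.*

*Proof.* (a) For $g,b\ge1$ with $g+b\le n$, the inequality of arithmetic and geometric means gives
$$\frac g{g+b}-\frac1{1+b}\le1-\frac bn-\frac1{b+1}\le1-\frac2{\sqrt n}+\frac1n\le1-\frac1{\sqrt n}.$$
Now apply Lemma 6.

(b) By increasing $\kappa$, we may assume that it is rational. Repeat the reduction of Theorem 14 with system (B), $\lambda=\lceil4(3N)^\kappa\rceil$, and $M=\lambda+1$. Since $b=\lambda r\le N$, each game has $n\le3N$ targets. The algorithm therefore has loss $\varepsilon=1-(3N)^{-\kappa}$ on these games. We have
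$$\gamma=\frac{\lambda-1}{\lambda+1}-\varepsilon\ge\tfrac12(3N)^{-\kappa},$$
so $M>2/\gamma$. The resulting approximation factor for $\alpha(H)$ is $\lambda^2=O(N^{2\kappa})$. As $2\kappa<1$, this implies P = NP.

(c) Let $H=(V,E)$ have $m\ge1$ edges. Use targets $V\cup E$ and schedules $\{e,v\}$ for $v\in e$. Give vertices the utilities of baits with $M=m+1$. Give edges the utilities of anchors with $b=m$.

The edge coverages sum to at most 1. As in Lemma 11(a), whenever a vertex is tied, all edges have coverage $1/m$ and the attack set is $E\cup I$, where $I$ is the set of uncovered vertices. This set is independent, because covering an edge covers one of its endpoints. Conversely, every nonempty independent set is contained in such an $I$: cover each edge together with an endpoint outside the set.

A plan with attack set $E\cup I$, where $I\ne\emptyset$, has value
$$\frac{M|I|+1}{|I|+m}.$$
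This exceeds 1 and increases strictly with $|I|$. All other plans have value at most 1. An optimal plan therefore reveals a maximum independent set. ∎

The size in (c) is the smallest possible unless P = NP. Games with singleton schedules satisfy SSAS once idling is counted as the empty schedule, so Theorem 9 applies to them.

## Conclusion

The strong and weak rules bracket the defender's utility, but they do not bracket the difficulty of her problem. In explicit security games, assuming FPT ≠ W[1], the sequence $\theta_j$ determines exactly which rational losses are achievable in polynomial time under a rank rule. Uniform tie-breaking lies at the hard end of this classification, while SSAS makes every rank rule as easy as the SSE.

The hard games rely on exact ties with non-inducible targets. This is unavoidable, since the optimal value does not depend on the rule when the SSE and ISE values agree. We have not treated nonmonotone rules or rules that depend on the identities of targets. For bimatrix games, we leave open when the loss $\theta$ itself is achievable.

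## References

Aboussoror, A., and Loridan, P. 1995. Strong-weak Stackelberg problems in finite dimensional spaces. *Serdica Mathematical Journal* 21.

Chalermsook, P.; Cygan, M.; Kortsarz, G.; Laekhanukit, B.; Manurangsi, P.; Nanongkai, D.; and Trevisan, L. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*. arXiv:1708.04218.

Chen, Y., and Lin, B. 2016. The constant inapproximability of the parameterized dominating set problem. In *FOCS*. arXiv:1511.00075.

Coniglio, S.; Gatti, N.; and Marchesi, A. 2020. Computing a pessimistic Stackelberg equilibrium with multiple followers: The mixed-pure case. *Algorithmica* 82:1189–1238.

Conitzer, V., and Sandholm, T. 2006. Computing the optimal strategy to commit to. In *EC*, 82–90.

Gan, J.; Han, M.; Wu, J.; and Xu, H. 2023. Robust Stackelberg equilibria. arXiv:2304.14990.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

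Guo, Q.; Gan, J.; Fang, F.; Tran-Thanh, L.; Tambe, M.; and An, B. 2019. On the inducibility of Stackelberg equilibrium for security games. In *AAAI*. arXiv:1811.03823.

Haghtalab, N.; Lykouris, T.; Nietert, S.; and Wei, A. 2022. Learning in Stackelberg games with non-myopic agents. In *EC*. arXiv:2208.09407.

Korzhyk, D.; Yin, Z.; Kiekintveld, C.; Conitzer, V.; and Tambe, M. 2011. Stackelberg vs. Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. *Journal of Artificial Intelligence Research* 41:297–327.

Lin, B. 2018. The parameterized complexity of the $k$-biclique problem. *Journal of the ACM* 65(5).

Lou, J.; Smith, A. M.; and Vorobeychik, Y. 2015. Multidefender security games. arXiv:1505.07548.

Mallozzi, L., and Morgan, J. 1996. Hierarchical systems with weighted reaction set. In *Nonlinear Optimization and Applications*. Plenum.

von Stengel, B., and Zamir, S. 2010. Leadership games with convex strategy sets. *Games and Economic Behavior* 69(2):446–457.

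Xu, H. 2016. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *EC*. arXiv:1603.02377.

Yager, R. R. 1988. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics* 18(1):183–190.

Zuckerman, D. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3:103–128.

## Appendix

### Proof of Lemma 7

We use two known results.

- For any family of defender pure strategies, finding one that maximizes a given *nonnegative* weight of covered targets reduces in polynomial time to computing SSEs over that family. Zero-sum payoffs suffice (Xu 2016, Theorem 4.1 and its proof).
- For rational polytopes of known encoding complexity, which include all 0/1 polytopes, linear optimization and separation are polynomially equivalent. Either oracle also yields a decomposition of a rational point into vertices (Grötschel, Lovász, and Schrijver 1988, Theorems 6.4.9 and 6.5.11).

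We first maximize an arbitrary rational weight vector $\mathbf w$ over $\mathcal C_W$. Let $w_t^+=\max(w_t,0)$ and $W^-=\{t\in W:w_t<0\}$. The best $W$-trimmed set arising from a covered set $S$ has weight
$$w^+(S)+w(S\cap W^-).\tag{3}$$

For each $D\subseteq W^-$, delete the schedules that meet $D$. The remaining joint schedules are exactly those that avoid $D$. By Xu's reduction, we find one whose covered set $S_D$ maximizes $w^+$. Among these at most $2^{|W|}$ candidates, we return the one maximizing (3), trimmed accordingly.

To verify optimality, let $S^*$ maximize (3), and take $D=W^-\setminus S^*$. Since $S^*$ avoids $D$, we have $w^+(S_D)\ge w^+(S^*)$. Since $S_D\cap W^-\subseteq S^*\cap W^-$ and these weights are negative, we also have $w(S_D\cap W^-)\ge w(S^*\cap W^-)$. Thus $S_D$ is optimal.

This optimization oracle gives a separation oracle for $\mathcal C_W$. Additional explicit constraints are checked directly, which proves (i).

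For (ii), decompose $\mathbf y$ into vertices of $\mathcal C_W$. Each vertex is the indicator of a $W$-trimmed set $S'$. It is the unique maximizer of the weight vector equal to $1$ on $S'$ and $-1$ elsewhere. Running the procedure above with that vector returns a joint schedule from which $S'$ arises. ∎
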